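# UCB for Large-Scale Pure Exploration: Exact Optimality without an Indifference Zone

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large-scale ranking and selection algorithm is sample optimal if its probability of correct selection (PCS) stays positive with a budget of $ck$ observations as the number of alternatives $k$ grows. Li, Fan, and Hong showed that upper confidence bound (UCB) algorithms can have this property under bounded variances, even when the gaps shrink like $(i/k)^\beta$ with $\beta<1/2$. We ask what an algorithm must know in order to reach the *highest possible* limiting PCS on such problems. Under mild regularity conditions, it needs to know nothing. One UCB-based algorithm, whose only inputs are $k$ and the budget, matches at every $c$ the limiting PCS of an oracle that knows all the distributions up to their labels. Heavy tails are allowed. With an indifference zone this is impossible, even for two Gaussian problems. We then determine what the exploration bonus can achieve alone. For Gaussian observations and $c$ above a threshold, a suitable bonus matches the oracle, and it behaves like $\sigma\sqrt{(1/\beta-2)\log n/n}$. If only the variances are bounded, the best bonus has worst-case limiting error $(1+o(1))\bar\sigma^2h/c$ as $c\to\infty$, where $h$ is the average inverse squared gap.

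## 1. Introduction

In ranking and selection (R&S), also called best arm identification (BAI), a decision maker spends a sampling budget on $k$ alternatives and then names the one believed to have the largest mean. When $k$ is large, only a bounded number $c$ of observations per alternative is affordable on average. The usual benchmark in this regime is *sample optimality*: for some $c$, the probability of correct selection (PCS) should stay away from zero as $k\to\infty$ (Hong et al. 2022).

Li et al. (2025b) established this property for a meta-UCB algorithm. It samples the alternative with the largest sample mean plus bonus and finally selects the one sampled most often. Their analysis needs only bounded variances. It covers the indifference-zone (IZ) formulation, where the best mean is separated from the rest by a constant. With a suitable bonus, it also covers a non-IZ configuration with gaps $(i/k)^\beta$, $\beta<1/2$.

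Sample optimality, however, does not separate an algorithm whose PCS tends to $0.05$ from one whose PCS tends to $0.95$ with the same budget. A stricter benchmark is the limiting PCS $V(c)$ of an oracle that knows all $k$ distributions and lacks only their labels. In this work, we ask *what an algorithm must know to reach $V(c)$, and whether a well-chosen bonus is enough*. The non-IZ configuration, usually regarded as the harder case, turns out to be the one in which no knowledge is needed.

We begin by identifying $V(c)$ through a sequential test on a single alternative (Theorem 1). Building on this, we prove our main result (Theorem 2). A single algorithm attains $V(c)$ for every $c>0$ on a nonparametric class of non-IZ problems. It is not told the means, the variances, the exponent $\beta$, or the form of the distributions. The idea is that, without an IZ, a small pilot sample contains an alternative that closely resembles the best. The algorithm learns from this alternative what to look for, screens the whole population, and passes the survivors to meta-UCB. An IZ removes this source of information, and we prove that nothing can replace it (Theorem 3).

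We then turn to the bonus function itself. For Gaussian observations and $c$ above a threshold, meta-UCB attains $V(c)$ without screening, and we find the shape of the optimal bonus (Theorem 4). Under a variance bound alone, we find the minimax error of the whole meta-UCB class with its sharp constant (Theorem 5). For Student's t noise, every bonus has an error that is at least polynomial in $1/c$, whereas our algorithm's error is exponentially small in $c$ (Proposition 1).

Our results are asymptotic and pointwise in the problem. The tuning sequences are chosen for short proofs, and we make no claim about performance at moderate $k$.

### 1.1. Related Literature

The large-scale literature has concentrated on the order of the budget (Jamieson et al. 2013, Hong et al. 2022, Li et al. 2025a,b). In fixed-confidence Gaussian BAI, Aronow et al. (2026) and Yao et al. (2026) proved the gap-entropy conjecture, which gives the instance-wise budget up to a constant factor. A constant factor in $c$ changes the limiting PCS, so these results do not decide whether $V(c)$ can be attained.

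For fixed $k$ and a growing budget, the general results on adaptation are negative: no algorithm matches the oracle error exponent on all instances (Carpentier and Locatelli 2016, Degenne 2023, Goldberger 2026). Theorem 2 gives a positive answer in the large-scale regime, and it concerns the probability itself. To our knowledge, it is the first result of this kind.

Reducing a search among many populations to a test on one of them is a familiar idea when there are two known distributions (Lai et al. 2011, Chandrasekaran and Karp 2014, Malloy and Nowak 2014, Katehakis et al. 2026). Theorem 1 adapts it to a continuum of distributions known up to permutation. The relevant tests are tests of power one (Robbins 1970). Lerche (1986) studied their Bayes-optimal shape when the sampling cost depends on the parameter. Our pilot follows the empirical Bayes principle of Robbins (1956), and the ratio used to construct the Gaussian bonus is modeled on the index of Gittins (1979). That sample means are suboptimal under heavy tails is well known (Catoni 2012, Bubeck et al. 2013). Theorem 5 gives the exact leading term of this loss over all bonus functions.

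Section 2 states the problem, and Section 3 derives the oracle bound. Section 4 presents the algorithm and the impossibility result. Section 5 studies the bonus function, and Section 6 concludes. All proofs are in the E-Companion.

## 2. Problem Statement

We first describe the problems under study, and then recall the meta-UCB algorithm and the facts about it that we use.

### 2.1. Notations and Preliminaries

Let $(P_u)_{u\in[0,1]}$ be distributions on $\mathbb R$, where $P_u$ has mean $\mu_1-\Delta(u)$ and $\Delta(0)=0$. Alternative 1 has distribution $P_0$, and alternative $i=2,\dots,k$ has distribution $P_{i/k}$. All observations are independent, and the alternatives are presented in uniformly random order. The budget is $B=\lfloor ck\rfloor$. The letters $\kappa$ and $K$ denote positive constants that may change from line to line.

**Assumption 1 (Variances and Gaps).** Every $P_u$ has variance at most $\bar\sigma^2$. For some $\beta\in(0,1/2)$, $\kappa u^\beta\le\Delta(u)\le K$ on $(0,1]$.

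**Assumption 2 (Regularity).** The map $u\mapsto P_u$ is Lipschitz in Hellinger distance on $[\varepsilon,1]$ for each $\varepsilon>0$, and $P_0\ll P_u$ for every $u$.

**Assumption 3 (No Indifference Zone).** For some $\alpha>0$, $\Delta(u)+d_{\rm TV}(P_u,P_0)\le Ku^\alpha$.

**Example 1 (Mean-Shifting Model).** Let $P_u$ be the distribution of $\mu_1-\lambda u^\beta+\xi$, where $\lambda>0$, $0<\beta<1/2$, and the noise $\xi$ has mean zero and finite variance. Suppose that the density of $\xi$ has finite Fisher information for location and is positive exactly on an interval $(a,\infty)$, $a\ge-\infty$. A shift by $x$ then has Hellinger distance at most $K|x|$, so Assumptions 1–3 hold. This covers the non-IZ configuration of Li et al. (2025b) with Gaussian noise, centered lognormal noise, or Student's t noise with more than two degrees of freedom.

The assumptions also allow discrete distributions, and shapes that vary with $u$.

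### 2.2. The Meta-UCB Algorithm

A *bonus function* is a non-negative sequence $f(n)\to0$. The meta-UCB algorithm samples each alternative once. It then repeatedly samples an alternative maximizing $U_i(n_i)=\bar X_i(n_i)+f(n_i)$, where $n_i$ is the current sample size. When the budget is spent, it selects an alternative with the largest $n_i$.

Let $T_i^f=\inf\{n\ge1:U_i(n)<\mu_1\}$. If $T_1^f=\infty$, no alternative $i\ge2$ receives more than $T_i^f$ observations. Hence, as Li et al. (2025b) observe, the selection is correct whenever

$$T_1^f=\infty\quad\text{and}\quad B>\sum_{i\ge2}T_i^f+\max_{i\ge2}T_i^f. \tag{1}$$

We use two of their estimates. Write $f_A(n)=A\log_2(2n)/\sqrt n$.

**Lemma 1 (Li et al. 2025b, Lemmas 4 and 5).** *Let $\bar\xi(n)$ be the running mean of i.i.d. variables with mean zero and variance at most $\bar\sigma^2$.*

*(a) For $b>0$ and an integer $n_0\ge1$, let $H=\inf\{n\ge n_0:\bar\xi(n)<b\}$ and $\zeta=\bar\sigma^2/(n_0b^2)$. Then $\mathrm EH\le n_0e^{\pi^2\zeta/6}$ and $\mathrm EH^2\le n_0^2(2+4\zeta)e^{\pi^2\zeta/6}$.*

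*(b) $\Pr\{\bar\xi(n)+f_A(n)<0\text{ for some }n\}\le\pi^2\bar\sigma^2/(3A^2)$.*

Throughout the analysis, fix $\theta\in(\beta,1/2)$ and put $\rho=\beta/\theta<1$. Note that $f_A(n)\le KAn^{-\theta}$. The next lemma, proved in Section EC.1, shows that the maximum in Equation (1) is negligible.

**Lemma 2.** *Suppose that Assumption 1 holds and $f(n)\le An^{-\theta}$ with $A\ge1$.*

*(a) An alternative with gap $x>0$ satisfies $\mathrm E[(T^f)^j]\le K[A^{1/\theta}(1+x^{-1/\theta})]^j$ for $j=1,2$. In particular, $\mathrm E[(T_i^f)^j]\le K[A^{1/\theta}(k/i)^\rho]^j$ for $i\ge2$.*

*(b) If $\sum_{i\ge2}\mathrm ET_i^f\le B-k/\log k$, then $\mathrm{PCS}\ge\Pr\{T_1^f=\infty\}-o(1)$. The $o(1)$ term depends only on $A$, $\theta$, and the constants in Assumption 1.*

## 3. An Oracle Bound on the PCS

Seen from one alternative, any algorithm is a rule for deciding when to stop sampling that alternative. Define a *test* to be a randomized stopping time $\tau\in\{0,1,\dots,\infty\}$ of one i.i.d. stream. Its survival probability and cost are

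$$p(\tau)=P_0\{\tau=\infty\},\qquad C(\tau)=\int_0^1\mathrm E_u[\tau]\,du,$$

where $\mathrm E_u$ refers to observations from $P_u$. Let

$$V(c)=\sup\{p(\tau):C(\tau)\le c\}. \tag{2}$$

Since tests can be mixed, $V$ is concave, and hence continuous on $(0,\infty)$. Under Assumption 1, Lemmas 1(b) and 2(a) applied to $T^{f_A}$ give $V(c)\to1$ as $c\to\infty$. Concavity then gives $V(c)>0$ for every $c>0$.

**Theorem 1 (Oracle Bound).** *Under Assumption 2, every sequence of algorithms satisfies $\limsup_{k\to\infty}\mathrm{PCS}\le V(c)$, even if the algorithms know the family $(P_u)$.*

The proof is in Section EC.2. The main difficulty is that the oracle knows the exact list of distributions, so observations of one alternative carry information about the others. We show that a linear budget is too small to exploit this.

We call an algorithm *exactly optimal* for a problem if its PCS converges to $V(c)$.

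## 4. Exact Optimality of a Pilot-UCB Algorithm

Section 4.1 describes an algorithm that learns a nearly optimal test. Section 4.2 establishes its exact optimality, and Section 4.3 shows that the IZ formulation admits no such algorithm.

### 4.1. The Algorithm

Let $N=\lceil\sqrt{\log k}\rceil$ and $m=\lceil k^{1/4}\rceil$. To *round* an observation, clip it to $[-N,N]$ and round it down to a multiple of $2^{-\lceil\log_2N\rceil}$. A *string* is a sequence of $N$ rounded observations from one alternative. A *screen* is a test $s\in\{0,\dots,N\}$ that uses only rounded observations.

> **Algorithm 1 (Pilot-UCB).** *Input:* $k$ and $B$. Each step uses fresh observations.
>
> 1. Draw $m$ alternatives uniformly with replacement, and take $m^2$ observations for each draw. Let $\hat Q$ be the empirical distribution of the $m$ strings formed by the first $N$ observations of each draw.
> 2. Take $m$ further strings from the draw with the largest sample mean. Let $\hat P$ be their empirical distribution.
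> 3. Choose a screen $\hat s$ that maximizes $\hat P\{s=N\}$ subject to $\mathrm E_{\hat Q}[s]\le B/k-1/\log N$.
> 4. Apply $\hat s$ independently to every alternative, and retain those with $\hat s=N$.
> 5. Run meta-UCB on the retained alternatives with the remaining budget and the bonus $f_A$, $A=\log N$. Output its selection.
>
> If any step cannot be carried out, select arbitrarily.

Step 3 is a linear program with $k^{o(1)}$ variables, namely the probabilities of continuing past each rounded history. After the pilot, each alternative is scored only by its own observations, so the algorithm keeps the decoupled structure of meta-UCB.

### 4.2. Exact Optimality

**Theorem 2 (Exact Optimality without Prior Knowledge).** *For every family $(P_u)$ satisfying Assumptions 1–3 and every $c>0$, Algorithm 1 satisfies*
$$\lim_{k\to\infty}\mathrm{PCS}=V(c).$$

The proof is in Section EC.3. Nearly the whole budget goes to Step 4, which retains a fraction of at most about $c/N$ of the alternatives. Because $\beta<1/2$, meta-UCB resolves so small a fraction at cost $o(k)$, even if it consists of the closest competitors.

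**Remark 1.** Assumption 3 is used only to show that $\hat P$ is accurate. If $P_0$ is known and its string distribution replaces $\hat P$, Theorem 2 holds under Assumptions 1 and 2 alone. Thus the oracle attains $V(c)$ under the IZ formulation as well.

### 4.3. The Indifference-Zone Formulation

Consider the slippage configuration with $P_0=N(\gamma,1)$ and $P_u=N(0,1)$ for $u>0$. It satisfies Assumptions 1 and 2. Let $V_\gamma(c)$ be its oracle value.

**Theorem 3 (No Adaptation under an Indifference Zone).** *Fix $c>0$ and distinct $\gamma,\gamma'>0$. No sequence of algorithms has PCS converging to $V_\gamma(c)$ when the gap is $\gamma$ and to $V_{\gamma'}(c)$ when the gap is $\gamma'$.*

The proof is in Section EC.4. At a given budget, an algorithm can therefore be exactly optimal for at most one of these slippage problems, whereas Algorithm 1 is exactly optimal for all the problems in Example 1.

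## 5. On the Choice of the Bonus Function

We now ask what meta-UCB can achieve without screening. Section 5.1 treats Gaussian observations, and Section 5.2 assumes only bounded variances.

### 5.1. Gaussian Observations

**Theorem 4 (Optimal Gaussian Bonus).** *Let $P_u=N(\mu_1-\lambda u^\beta,\sigma^2)$ with $0<\beta<1/2$. There is a finite $c_*$ such that, for every $c\ge c_*$, the supremum in Equation (2) is attained by the crossing time of a bonus function $f_c^*$. This function does not depend on $\mu_1$, and as $n\to\infty$,*

$$\frac{n\,f_c^*(n)^2}{\sigma^2}=\Big(\frac1\beta-2\Big)\log n+\Big(3-\frac1\beta\Big)\log\log n+O(1). \tag{3}$$

*For $c>c_*$, meta-UCB with the bonus $f^*_{c-2/\log k}$ is exactly optimal.*

The proof is in Section EC.5. The two properties that define the meta-UCB class, a non-negative bonus and a vanishing one, arise here as consequences of optimality among all algorithms. The optimal bonus lies strictly between the order $\sqrt{\log\log n/n}$ of lil'UCB (Jamieson et al. 2014) and the order $\log n/\sqrt n$ of $f_A$. Its leading coefficient does not depend on $c$ and tends to zero as $\beta\uparrow1/2$.

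### 5.2. Bounded Variances

Fix a nondecreasing gap function $\Delta$ satisfying the bounds in Assumption 1. An IZ is allowed. Put $h=\int_0^1\Delta(u)^{-2}du$. For a bonus function $f$, define

$$e_f(c)=\limsup_{k\to\infty}\ \sup\,(1-\mathrm{PCS}),$$

where the supremum is over all distributions of the $k$ alternatives with these gaps and with variances at most $\bar\sigma^2$. Consider the bonus

$$\tilde f_a(n)=\bar\sigma\,\frac{\sqrt a+\log n}{\sqrt n},$$

which adds a logarithmic term to the UCB-E bonus of Audibert et al. (2010). The next lemma, proved in Section EC.6, shows that protecting all sample sizes costs asymptotically no more than Chebyshev's inequality charges for one.

**Lemma 3 (Time-Uniform Chebyshev Inequality).** *Uniformly over the sequences in Lemma 1, as $a\to\infty$,*
$$\Pr\{\bar\xi(n)+\tilde f_a(n)<0\text{ for some }n\}\le\frac{1+o(1)}a.$$

**Theorem 5 (Minimax Bonus).** *As $c\to\infty$,*
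$$\inf_fe_f(c)=(1+o(1))\frac{\bar\sigma^2h}{c}.$$
*The upper bound is achieved by $\tilde f_a$ with a suitable $a=(1-o(1))c/(\bar\sigma^2h)$. The lower bound holds even if all alternatives share one noise distribution.*

For comparison, the non-IZ guarantee of Li et al. (2025b) uses $c$ of order $\delta^{-1}\log^2(1/\delta)$ for error $\delta$, and their IZ bound on the PCS does not approach one as $c$ grows. Theorem 5 shows that the best bonus needs $c\sim\bar\sigma^2h/\delta$ in both cases.

A polynomial error persists even when the bonus is designed for a known heavy-tailed distribution.

**Proposition 1.** *In Example 1, let $\xi$ have Student's t distribution with $\nu>2$ degrees of freedom. For all large $c$, meta-UCB satisfies $\liminf_k(1-\mathrm{PCS})\ge\kappa c^{-\nu}$ for every bonus function, whereas $1-V(c)\le Ke^{-\kappa c}$.*

Both results are proved in Section EC.7.

## 6. Concluding Remarks

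Without an indifference zone, the alternatives close to the best reveal enough about it for one algorithm to match a fully informed oracle. With an indifference zone, this is impossible. The bonus alone can be exactly optimal for Gaussian observations, but not in general under heavy tails.

Two questions remain open. One is the best rate at which an uninformed algorithm can approach $V(c)$. The other is whether Theorem 1 extends to shifted Pareto noise, whose discontinuous density violates Assumption 2.

---

# E-Companion: Proofs

We describe a test by the functions $\phi_n(x_1,\dots,x_n)=\Pr\{\tau>n\mid x_1,\dots,x_n\}$, $n\ge0$. Conversely, any nonincreasing sequence of such $[0,1]$-valued functions defines a test: stop at the first $n$ at which $\phi_n$ is at most an independent uniform variable. With $Q_n=\int_0^1P_u^{\otimes n}du$, we have $C(\tau)=\sum_{n\ge0}\int\phi_n\,dQ_n$.

### EC.1. Proof of Lemma 2

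(a) Take $b=x/2$ and $n_0=\lceil(2A/x)^{1/\theta}\rceil$ in Lemma 1(a). Then $f(n)\le x/2$ for $n\ge n_0$, so $T^f\le H$. Also $n_0b^2\ge1$, because $1/\theta>2$. The stated bounds follow.

(b) By part (a),
$$\sum_{i\ge2}\mathrm E[(T_i^f)^2]\le Kk^\rho\sum_{i\ge2}(k/i)^\rho\le K k^{1+\rho}.$$
Apply Chebyshev's inequality to the sum and a union bound to the maximum. Except with probability $O(k^{\rho-1}\log^2k)$, both $\sum_{i\ge2}(T_i^f-\mathrm ET_i^f)$ and $\max_{i\ge2}T_i^f$ are at most $k/(3\log k)$. Equation (1) completes the proof. ∎

### EC.2. Proof of Theorem 1

Regard the random ordering as part of the algorithm, so that it treats the alternatives symmetrically. We use the normalization $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$.

*Step 1: comparing two problems.* Suppose that the alternatives of two problems are matched one-to-one, with matched distributions within Hellinger distance $\eta\le1$. Each observation multiplies the Hellinger affinity of the two sampling histories by at least $1-\eta^2/2$. The final affinity is therefore at least $1-B\eta^2/2$. Hence the two histories, including the selections, are within total variation distance $\eta\sqrt B$.

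*Step 2: the test seen by alternative 1.* Let $\Pi_u$ be the problem in which alternative 1 has distribution $P_u$ and the others are unchanged. The final sample size $\tau_k$ of alternative 1 is a test, randomized by the other streams and the algorithm's own randomness. It is the same test for every $u$. Let $\phi_{k,n}$ describe it, and let $\psi_{k,n}(x_1,\dots,x_n)$ be the conditional probability that $\tau_k\le n$ and alternative 1 is selected. Then

$$\mathrm{PCS}\le\mathrm E_0\phi_{k,n}+\mathrm E_0\psi_{k,n}. \tag{EC.1}$$

Fix $\varepsilon\in(0,1)$ and $u\in[\varepsilon,1]$, and let $i=\lceil uk\rceil$, which is at least 2 for large $k$. Match $\Pi_u$ to $\Pi_1$ along the cycle
$$1\to i\to i+1\to\dots\to k\to1,$$
leaving the other alternatives fixed. Matched parameters differ by at most $1/k$, and those that differ lie in $[\varepsilon,1]$. By Assumption 2 and Step 1, the histories are within total variation distance $O(k^{-1/2})$, uniformly in $u$.

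Thus alternative 1 is treated in $\Pi_u$ almost as alternative $\lceil uk\rceil$ is treated in $\Pi_1$. In $\Pi_1$, the sample sizes sum to at most $B$ and the selection probabilities sum to one. Integrating over $u$ gives

$$\int_\varepsilon^1\mathrm E_u[\tau_k\wedge n]\,du\le c+O(nk^{-1/2}),\qquad\int_\varepsilon^1\mathrm E_u\psi_{k,n}\,du=O(k^{-1/2}).$$

Since $\varepsilon$ is arbitrary, $\limsup_kC(\tau_k\wedge n)\le c$ for each $n$. Since $P_0^{\otimes n}\ll\int_\varepsilon^1P_u^{\otimes n}du$, we also have $\mathrm E_0\psi_{k,n}\to0$.

*Step 3: a limiting test.* We use weak compactness, as in Baxter and Chacon (1977). Start from a subsequence along which the PCS tends to its upper limit. By diagonalization, pass to a further subsequence along which $\phi_{k,n}\to\phi_n$ weak-star in $L^\infty(Q_n)$ for every $n$. The limits are nonincreasing in $n$ almost everywhere, so their running minima define a test $\tau$.

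Step 2 gives $C(\tau\wedge n)\le c$ for every $n$, and hence $C(\tau)\le c$. Because $P_0^{\otimes n}\ll Q_n$, we have $\mathrm E_0\phi_{k,n}\to P_0\{\tau>n\}$. Letting $k\to\infty$ and then $n\to\infty$ in Equation (EC.1) yields $\limsup_k\mathrm{PCS}\le p(\tau)\le V(c)$. ∎

### EC.3. Proof of Theorem 2

By Theorem 1, it suffices to prove the lower bound. Let $Q^k$ be the distribution of a string from a uniformly chosen alternative, and let $P^k$ be that of a string from alternative 1. We use the following rearrangement bound twice. If $\pi_1,\dots,\pi_k\in[0,1]$ have average at most $z$, then

$$\frac1k\sum_{i}\pi_i(k/i)^\rho\le\int_0^zu^{-\rho}du=\frac{z^{1-\rho}}{1-\rho}. \tag{EC.2}$$

*Step 1: the pilot is accurate.* There are $D\le(4N^2+1)^N=k^{o(1)}$ strings. An empirical distribution of $m$ i.i.d. strings therefore has expected total variation error at most $\sqrt{D/m}=k^{-1/8+o(1)}$.

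By Chebyshev's inequality, all $m$ pilot sample means are within $m^{-1/4}$ of their expectations, except with probability at most $\bar\sigma^2m^{-1/2}$. With probability tending to one, some draw has parameter $u\le m^{-1/2}$. On these events, the pilot winner has gap at most $Km^{-\alpha/2}+2m^{-1/4}$. By Assumption 1, its parameter is at most a negative power of $k$. By Assumption 3, so is its total variation distance from $P_0$. Passing to strings multiplies this distance by at most $N$.

Hence, for some $\delta>0$, the event
$$\mathcal G=\{d_{\rm TV}(\hat Q,Q^k)+d_{\rm TV}(\hat P,P^k)\le k^{-\delta}\}$$
has probability tending to one.

*Step 2: a good screen is feasible.* Fix $0<c'<c$, a test $\tau$ with $C(\tau)\le c'$, a constant $A\ge1$, and an integer $n$. We construct a screen in two stages.

For the first stage, replace each $\phi_j$, $j<n$, by its conditional expectation under $Q_j$ given the rounded observations, and take running minima. The rounding partitions are nested in $N$ and generate the Borel sets. By martingale convergence, the new functions converge to $\phi_j$ in $L^1(Q_j)$, and hence also in $L^1(P_0^{\otimes j})$.

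By Assumption 2, the distribution of $j$ observations from a uniformly chosen alternative converges to $Q_j$ in total variation. The first stage therefore has average cost at most $c'+o(1)$. Let $\pi_i$ be the probability that alternative $i$ receives all $n$ observations of this stage. Then $\pi_1\ge p(\tau)-o(1)$, and the $\pi_i$ average at most $c/n$ for large $k$.

An alternative that receives all $n$ observations enters the second stage. Stop it at the first $j$ at which the mean of its next $j$ rounded observations is below $\mu_1-f_A(j)-1/N$, or when it has $N$ observations in total. Second moments are uniformly bounded, so clipping occurs with probability at most $K/N$. Without clipping, rounding lowers each observation by at most $1/N$, and $1/N\le f_A(j)$ for $j\le N$. This has two consequences:

- By Lemma 1(b), alternative 1 is stopped early in this stage with probability at most $K/A^2+K/N$.
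- Without clipping, alternative $i\ge2$ stops by the crossing time for $2f_A$. By Lemma 2(a), its expected second-stage length is at most $K_A(k/i)^\rho$.

By Equation (EC.2), the second stage has average cost at most $K_A(c/n)^{1-\rho}+N/k$. Choose $n$ so that the first term is below $(c-c')/2$. On $\mathcal G$, replacing $Q^k$ by $\hat Q$ changes the cost of any screen by at most $Nk^{-\delta}$. Our screen is therefore feasible in Step 3 of the algorithm for large $k$, and optimality of $\hat s$ gives
$$P^k\{\hat s=N\}\ge p(\tau)-K/A^2-o(1)\quad\text{on }\mathcal G.$$
Since $A$, $\tau$, and $c'$ are arbitrary and $V$ is continuous, this probability is at least $V(c)-o(1)$.

*Step 3: the remaining budget suffices.* Condition on a pilot in $\mathcal G$. The screening cost is a sum of $k$ independent variables in $[0,N]$, with mean at most $B-k/\log N+Nk^{1-\delta}$ and variance at most $kN^2$. The pilot costs $O(k^{3/4})$. With probability tending to one, at least $k/(2\log N)$ observations therefore remain for meta-UCB.

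The retention probabilities average at most $c/N$ for large $k$. By Lemma 2(a) and Equation (EC.2), the crossing times of the retained inferior alternatives have expected sum at most
$$Kk(\log N)^{1/\theta}N^{\rho-1}=o(k/\log N).$$
By Markov's inequality, twice this sum is below the remaining budget with probability tending to one. By Lemma 1(b), the crossing time of alternative 1 is infinite with probability $1-O(1/\log^2N)$. Equation (1) now gives $\mathrm{PCS}\ge V(c)-o(1)$. ∎

### EC.4. Proof of Theorem 3

Suppose that such algorithms exist. The tests $\tau_k$ in Section EC.2 depend only on the algorithms and the inferior distributions, which are the same in both problems. Hence one limiting test $\tau$, with $C(\tau)\le c$, attains both $V_\gamma(c)$ and $V_{\gamma'}(c)$.

Consider the problem with gap $\gamma$. We have $p(\tau)<1$, because otherwise equivalence of the finite-sample distributions would force $C(\tau)=\infty$. Since $V_\gamma$ is concave and tends to one, it has a positive supergradient $1/w$ at $c$. Thus $\tau$ maximizes $wp-C$ over all tests.

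Let $R\in[1,\infty)$ be the infimum of $C(\tau')/p(\tau')$ over tests $\tau'\ge1$, and let
$$L_n=\exp\Big(n\gamma^2/2-\gamma\sum_{j\le n}X_j\Big).$$
By a change of measure,
$$wp(\tau)-C(\tau)=-C(\tau\wedge n)+\mathrm E_0\big[\mathbf 1\{\tau\ge n\}\big(wp(\tau')-L_nC(\tau')\big)\big],$$
where $\tau'=\tau-n$ is the continuation given the first $n$ observations and the randomization.

Stopping at $n$ makes the inner term zero. Where $L_nR>w$, every continuation $\tau'\ge1$ makes it negative. Where $L_n(R+\varepsilon)<w$, one fixed continuation makes it positive. Since $L_n$ has no atoms, optimality implies that, almost surely on $\{\tau\ge n\}$,
$$\tau>n\iff\sum_{j\le n}X_j>n\gamma/2-a,\qquad a=\gamma^{-1}\log(w/R).$$

The same statement holds with $\gamma'$ and some $a'$. The event $\{\tau\ge n\}$ has positive probability, and on it $X_n$ still has a positive density on $\mathbb R$. The two thresholds must therefore agree for every $n\ge1$. Taking $n=1,2$ gives $\gamma=\gamma'$, a contradiction. ∎

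### EC.5. Proof of Theorem 4

Rescale so that $\sigma=1$, and put $r=1/\beta$. The gap distribution $G$ has density proportional to $x^{r-1}$ on $(0,\lambda]$. Let $S_n=\sum_{j\le n}(\mu_1-X_j)$, and let $\mathrm E^x$ refer to an alternative with gap $x$. For a finite measure $F$ on $(0,\lambda]$ with total mass $|F|$, define

$$C_F(\tau)=\int\mathrm E^x[\tau]\,F(dx),\qquad R(F)=\inf_{\tau\ge1}\frac{C_F(\tau)}{p(\tau)},\qquad F_{n,s}(dx)=e^{xs-nx^2/2}F(dx).$$

*Step 1: bounds on $R$.* For every $d\in(0,1]$,

$$2\int x^{-2}F(dx)\le R(F)\le Kd^{-2}\int\big(1+(d/x)^{1/\theta}\big)F(dx). \tag{EC.3}$$

For the lower bound, suppose that $\mathrm E^x\tau<\infty$. A change of measure, Jensen's inequality, and Wald's identity give
$$1-p(\tau)=\mathrm E^xe^{-xS_\tau+\tau x^2/2}\ge e^{-x^2\mathrm E^x\tau/2}\ge1-x^2\mathrm E^x\tau/2.$$

For the upper bound, group the increments of $S_n$ into blocks of length $\ell=\lceil d^{-2}\rceil$ and divide each block sum by $\sqrt\ell$. This gives a unit-variance stream with gap $x\sqrt\ell\ge x/d$. Apply the crossing test for $f_A$ with $A=3$ to that stream. It has $p>1/2$ by Lemma 1(b), and Lemma 2(a) bounds its cost.

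*Step 2: the boundary.* The functional $R$ is positively homogeneous. Since $\tau\ge1$ and $p\le1$, the relation $F\le F'$ implies $R(F')\ge R(F)+|F'|-|F|$. Also $G_{n,s}\le G_{n,s+\varepsilon}\le e^{\lambda\varepsilon}G_{n,s}$. Together with Equation (EC.3), these facts show that $s\mapsto R(G_{n,s})$ is continuous and strictly increasing from $0$ to $\infty$.

For $w\ge w_*:=R(G)$, let $g_w(n)$ solve $R(G_{n,g_w(n)})=w$. Because $G_{n,0}\le G$, we have $g_w(n)\ge0$. Define
$$\tau_w=\inf\{n\ge1:S_n>g_w(n)\},$$
which is the crossing time for the bonus $g_w(n)/n$.

*Step 3: optimality.* Let $J(F)=\sup_\tau\{wp(\tau)-C_F(\tau)\}\in[0,w]$. If $R(F)\ge w$, then $J(F)=0$. If $R(F)\le w$, the supremum may be restricted to $\tau\ge1$, and conditioning on the first observation gives
$$J(F)\le-|F|+\mathrm E^0J(F_{1,S_1}).$$
Iterating from $F=G$ up to time $\tau_w\wedge n$ yields
$$J(G)\le wP_0\{\tau_w>n\}-\mathrm E^0\sum_{0\le j<\tau_w\wedge n}|G_{j,S_j}|=wP_0\{\tau_w>n\}-C(\tau_w\wedge n).$$
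Letting $n\to\infty$ shows that $C(\tau_w)\le w$ and that $\tau_w$ maximizes $wp-C$. Hence $p(\tau_w)=V(C(\tau_w))$.

Each $g_w(n)$ is continuous in $w$ and increases to infinity. Under every positive gap, $\tau_w$ is finite and $S_n\ne g_w(n)$ for all $n$, almost surely. Dominated convergence, with the bound $\tau_{w+1}$, shows that $C(\tau_w)$ is continuous in $w$. It is also nondecreasing and unbounded. Put $c_*=C(\tau_{w_*})$. For $c\ge c_*$, choose $w$ with $C(\tau_w)=c$ and set $f_c^*(n)=g_w(n)/n$.

*Step 4: the shape.* Let $s=z\sqrt n$ with $1\le z\le\log n$. For fixed $j>-r$ and large $n$, the substitution $x=t/\sqrt n$ gives
$$\int x^jG_{n,s}(dx)\asymp n^{-(r+j)/2}e^{z^2/2}\int_0^{\lambda\sqrt n}t^{r+j-1}e^{-(t-z)^2/2}dt\asymp n^{-(r+j)/2}z^{r+j-1}e^{z^2/2}.$$
Here $\asymp$ means equality up to constant factors, uniformly in $z$ and $n$. Use $j=0,-2,-1/\theta$ and $d=z/\sqrt n$ in Equation (EC.3). Its two sides have the same order, so
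$$R(G_{n,z\sqrt n})\asymp n^{1-r/2}z^{r-3}e^{z^2/2}.$$

This tends to zero at $z=1$ and to infinity at $z=\log n$. Thus $z_n=\sqrt nf_c^*(n)$ lies in this range for large $n$ and satisfies
$$z_n^2+(r-3)\log z_n^2=(r-2)\log n+O(1).$$
Equation (3) follows, and in particular $f_c^*(n)\to0$.

*Step 5: the PCS.* Let $c>c_*$ and $c_k=c-2/\log k$. For large $k$, we have $f^*_{c_k}(n)\le f_c^*(n)\le An^{-\theta}$ with a fixed $A$. Expected crossing times are nonincreasing in the gap, so their sum over $i\ge2$ is at most $kc_k\le B-k/\log k$. Lemma 2(b) gives $\mathrm{PCS}\ge V(c_k)-o(1)$. Continuity of $V$ and Theorem 1 complete the proof. ∎

### EC.6. Proof of Lemma 3

We separate one large jump from the remaining increments, in the manner of Fuk and Nagaev (1971). Take $\bar\sigma=1$, $Y_j=-\xi_j$, and $g(n)=\sqrt n(\sqrt a+\log n)$. Fix $\eta\in(0,1/2)$ and $\varepsilon>0$, and put $t_j=\varepsilon\sqrt{aj}$.

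For every $t>0$, $\sum_j\Pr\{|Y_j|>t\sqrt j\}\le t^{-2}$. Hence, except with probability at most
$$\frac1{(1-2\eta)^2a}+\frac1{\varepsilon^4a^2},$$
every $Y_j$ is at most $(1-2\eta)\sqrt{aj}$ and at most one index has $|Y_j|>t_j$.

Let $W_j=Y_j\mathbf 1\{|Y_j|\le t_j\}$ and $M_n=\sum_{j\le n}(W_j-\mathrm EW_j)$. Since $|\mathrm EW_j|\le1/t_j$, we have $\sum_{j\le n}|\mathrm EW_j|\le\eta g(n)$ once $a\ge2/(\varepsilon\eta)$. Outside the exceptional event, $\sum_{j\le n}Y_j>g(n)$ therefore requires $M_n>\eta g(n)$.

Now $\mathrm EM_n^4\le3n^2+16n\,\mathrm E[Y_1^4;|Y_1|\le t_n]$. Doob's inequality on each block $[2^l,2^{l+1})$ bounds the probability that $M_n>\eta g(n)$ for some $n$ by
$$\frac{12}{\eta^4}\sum_{l\ge0}(\sqrt a+l\log2)^{-4}+\frac{32}{\eta^4a^2}\,\mathrm E\Big[Y_1^4\sum_{l\ge0}2^{-l}\mathbf 1\{Y_1^2\le\varepsilon^2a2^{l+1}\}\Big].$$
The inner sum is at most $4\varepsilon^2a/Y_1^2$, so this expression is at most $K\eta^{-4}a^{-3/2}+128\varepsilon^2/(\eta^4a)$.

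Add the two bounds and multiply by $a$. Letting $a\to\infty$, then $\varepsilon\to0$, and then $\eta\to0$ proves the lemma. ∎

### EC.7. Proofs of Theorem 5 and Proposition 1

Both lower bounds rest on the following lemma. Write $h_\varepsilon=\int_\varepsilon^1\Delta(u)^{-2}du$.

**Lemma EC.1.** *Fix a bonus function $f$, $\varepsilon\in(0,1)$, and $v\ge\Delta(1)^2$. There are $x_*\in[\Delta(\varepsilon),\Delta(1)]$ and an integer $1\le n_*\le v/x_*^2$ with the following property. Suppose that all alternatives share a noise distribution that is unbounded above, and that for some $\delta>0$,*
$$\Pr\{\inf_n\bar\xi(n)\ge-\delta\}\,vh_\varepsilon>c>1.$$
*Then $\liminf_k(1-\mathrm{PCS})\ge\Pr\{\bar\xi(n_*)<-x_*-\delta\}$.*

*Proof.* Let $(x_*,n_*)$ minimize $f(n)-x$ over $x\in[\Delta(\varepsilon),\Delta(1)]$ and $1\le n\le v/x^2$. Let $y$ be the minimum.

Call an alternative $i>\varepsilon k$ *quiet* if $\inf_n\bar\xi_i(n)\ge-\delta$. Its UCB value is at least $\mu_1+y-\delta$ as long as $n_i\le v/\Delta(i/k)^2$. By the law of large numbers, these sample-size limits sum to more than $B$ over the quiet alternatives, with probability tending to one. In that case some UCB value is at least $\mu_1+y-\delta$ in every round. If also $\bar\xi_1(n_*)<-x_*-\delta$, then $U_1(n_*)<\mu_1+y-\delta$, and alternative 1 receives at most $n_*$ observations.

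It remains to show that some alternative receives more than $n_*$ observations with probability tending to one. Let $Z=\max_i\min_{n\le n_*}U_i(n)$. Since the noise is unbounded above, $Z\to\infty$ in probability. If no alternative exceeds $n_*$ observations, every alternative sampled twice must have $U_i(1)\ge Z$. The fraction of such alternatives tends to zero in probability. The total number of observations would then be $k+o_P(k)$, whereas $B/k\to c>1$. ∎

We also use the maximal inequality for the reverse martingale $\bar\xi(n)$:
$$\Pr\{\sup_n|\bar\xi(n)|>\delta\}\le\mathrm E|\xi|/\delta. \tag{EC.4}$$

*Proof of Theorem 5.* Take $\bar\sigma=1$ and fix $\eta\in(0,1/3)$.

For the upper bound, consider an alternative with gap $x$. Since $\log n/\sqrt n\le Kn^{-\theta}$, we have $\tilde f_a(n)\le(1-\eta)x$ whenever $n\ge a/((1-2\eta)x)^2+K_\eta x^{-1/\theta}$. Lemma 1(a) with $b=\eta x$ gives

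$$\mathrm ET^{\tilde f_a}\le e^{\pi^2/(6a\eta^2)}\Big(\frac a{(1-2\eta)^2x^2}+K_\eta x^{-1/\theta}+1\Big). \tag{EC.5}$$

Take $a=(1-3\eta)^2c/h$. For large $c$, the average of this bound over the inferior alternatives is at most a constant smaller than $c$. Lemmas 2(b) and 3 give $e_{\tilde f_a}(c)\le(1+o(1))/a$. Letting $\eta\to0$ sufficiently slowly as $c\to\infty$ proves the upper bound.

For the lower bound, fix $f$ and $\varepsilon$. Apply Lemma EC.1 with $v=(1+\eta)c/h_\varepsilon$ and $\delta=\eta\Delta(\varepsilon)$. Use the noise
$$\xi=-M(I-q)+sZ,\qquad M=(1+3\eta)n_*x_*,\qquad q=\frac1{(1+4\eta)^2vn_*},$$
where $I$ is Bernoulli$(q)$, $Z$ is an independent standard normal variable, and $s>0$ is small.

Since $n_*x_*^2\le v$, the variance is at most one for small $s$. Moreover, $Mq\le x_*/v$, so $\mathrm E|\xi|\le2\Delta(1)/v+s$. By Equation (EC.4), the hypothesis of the lemma holds for small $s$ and all $c$ above a threshold that does not depend on $f$.

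Suppose that $v\ge1/\eta$, that at least one of the first $n_*$ Bernoulli variables equals one, and that $s\bar Z(n_*)<\eta x_*$. Then $\bar\xi(n_*)<-(1+\eta)x_*\le-x_*-\delta$. Letting $s\to0$ gives
$$e_f(c)\ge1-e^{-n_*q}=1-\exp\Big(-\frac{h_\varepsilon}{(1+\eta)(1+4\eta)^2c}\Big).$$
The right side does not depend on $f$. Multiply by $c$, let $c\to\infty$, and then let $\eta,\varepsilon\to0$. ∎

*Proof of Proposition 1.* Apply Lemma EC.1 with $\varepsilon=1/2$, $\delta=2\mathrm E|\xi|$, and $v=3c/h_{1/2}$. Its hypothesis holds for large $c$ by Equation (EC.4). Since $n_*(x_*+\delta)\le Kc$ and the noise is symmetric,
$$\Pr\{\bar\xi(n_*)<-x_*-\delta\}\ge\tfrac12\Pr\{\xi<-Kc\}\ge\kappa c^{-\nu}.$$

For the bound on $V$, let $W_j=\operatorname{sign}(X_j-\mu_1)$. Its mean is zero under $P_0$ and at most $-\kappa\Delta(u)$ under $P_u$. Consider the test that stops when $\sum_{j\le n}W_j<-\sqrt n(\sqrt a+\log n)$, where $a\ge1$. By Equation (EC.5), its cost is at most $Ka$. By Hoeffding's maximal inequality on dyadic blocks, it stops under $P_0$ with probability at most
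$$\sum_{l\ge0}e^{-(\sqrt a+l\log2)^2/4}\le Ke^{-a/4}.$$
Taking $a$ to be a small constant multiple of $c$ gives $1-V(c)\le Ke^{-\kappa c}$. ∎
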